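# Bayesian Offline Reinforcement Learning Beyond the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Summary

The regret of a Bayes-optimal policy learned from $N$ offline transitions is known to be $\mathcal O(1/\sqrt N)$ in a fixed regular environment. We show that in a uniformly smooth model no regular environment attains this rate. We determine how large the set of environments slower than each rate between $1/\sqrt N$ and $1/N$ can be, and we identify the optimal constant in the $1/N$ rate.

## Contributions

1. In Section 5.1 we bound regret by the posterior information loss (PIL) raised to the power $(1+\alpha)/2$, for any $\alpha\in(0,1]$. The bound holds at every regular parameter outside a set of zero $(d-1+\alpha)$-dimensional Hausdorff measure.

   **Context:** Fellows et al. (2025) and Xiong et al. (2026) obtain the power $1/2$.

2. In Sections 5.2 and 5.3 we prove that expected regret is $o(1/\sqrt N)$ at every regular interior parameter and $\mathcal O(1/N)$ at almost every one. The latter result covers almost every weight vector of an overparametrised analytic network.

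   **Context:** Fellows et al. (2025) prove $\mathcal O(1/\sqrt N)$ with nonsingular Fisher information. Existing fast rates assume a margin, curvature or regularisation.

3. In Section 5.4 we show that in identifiable models no algorithm improves the leading constant on a set of positive measure.

   **Context:** Wagenmaker et al. (2021) and Fujinami et al. (2025) treat optimal decisions that depend smoothly on the parameter.

4. In Section 5.5 we prove matching lower bounds, valid for all algorithms.

   **Context:** None.

## Abstract

We study the frequentist regret of Bayesian model-based offline reinforcement learning in a smooth $d$-parameter model, with general state and action spaces and no margin, gap or curvature condition. At every regular interior parameter, the expected regret of the Bayes-optimal policy is $o(N^{-1/2})$. For each $\alpha\in(0,1]$, it is $\mathcal O(N^{-(1+\alpha)/2})$ at all such parameters outside a set of zero $(d-1+\alpha)$-dimensional Hausdorff measure. In particular, it is $\mathcal O(1/N)$ at almost all of them. Regularity allows singular Fisher information and holds almost everywhere in analytic models. No algorithm can lower the dimension $d-1+\alpha$ or replace the little-$o$ by a universal rate. In identifiable models, we find the optimal coefficient of $1/N$. Relative to the range of returns, its average is $\mathcal O(d/(1-\gamma))$, and this order is attained.

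## 1 Introduction

Bayesian offline reinforcement learning (RL) fits a posterior over environments to a fixed dataset, then deploys the policy with the highest posterior expected return. Fellows et al. (2025, Theorem 2) prove that, under local asymptotic normality (LAN), this policy satisfies

$$\mathbb E[\mathrm{Regret}]\le 2\mathcal R_{\max}\sqrt{1-\exp\Big(-\frac{Cd}{(1-\gamma)N}\Big)}\tag{1}$$

for all large $N$. The true environment is fixed, and both $C$ and the threshold on $N$ may depend on it.

This guarantee leaves two issues. **Issue I: the bound has the worst-case rate, although it concerns a single environment.** Minimax lower bounds choose a new environment for each $N$, so they do not show that (1) is tight anywhere. **Issue II: LAN excludes overparametrised models**, whose Fisher information is singular.

We resolve **Issue I** by bounding regret with a *second* difference of a convex function, which is a linearisation of the optimal value. The usual simulation argument gives a first difference. Second differences of a convex function are smaller than first order at every point, and of second order at almost every point. We resolve **Issue II** by using local coordinates that depend only on the distribution of the data. The algorithm is unchanged.

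| Expected regret | Regular interior parameters where it may fail | Limit for every algorithm |
|---|---|---|
| $o(N^{-1/2})$ | none | the little-$o$ can be arbitrarily slow |
| $\mathcal O(N^{-(1+\alpha)/2})$ | an $\mathcal H^{d-1+\alpha}$-null set | the set can have dimension $d-1+\alpha$ |
| $\mathcal O(1/N)$ | a Lebesgue-null set | order $1/N$ can be necessary almost everywhere |

## 2 Preliminaries

We write $\mathcal H^s$ for $s$-dimensional Hausdorff measure, $|\cdot|$ for the Euclidean norm, $\partial_v$ for the derivative in $\theta$ along $v$, and $\mathrm{TV}$ for total variation distance. "Almost every" refers to Lebesgue measure unless stated otherwise. Positive constants $c,C$ may change between lines.

### 2.1 Offline Reinforcement Learning

The state and action spaces are standard Borel. The initial distribution is $P_0$, the discount factor is $\gamma\in(0,1)$, and rewards lie in $[r_{\min},r_{\max}]$. Put $\mathcal R_{\max}=(r_{\max}-r_{\min})/(1-\gamma)$, and abbreviate $x=(s,a)$ and $z=(r,s')$.

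Let $\Omega\subset\mathbb R^d$ be open and convex. Each $\theta\in\Omega$ defines an MDP $\mathcal M_\theta$ through a positive, jointly measurable density $p_\theta(z\mid x)$ with respect to a fixed $\sigma$-finite kernel. Policies may be randomised and history dependent. Define

$$J^\pi(\theta)=\mathbb E_\theta^\pi\Big[\sum_{t\ge0}\gamma^tr_t\Big],\qquad V(\theta)=\sup_\pi J^\pi(\theta),\qquad \Delta^\pi(\theta)=V(\theta)-J^\pi(\theta).$$

Thus $\Delta^\pi(\theta)$ is the regret of $\pi$ in $\mathcal M_\theta$. The discounted occupancy is $\rho_\pi^\theta=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(x_t)$.

The true parameter $\theta^\star$ lies in a compact convex set $\Theta\subset\Omega$ with nonempty interior. Let $\mu$ be the offline state-action distribution, and let $P_\theta$ be the law of $(x,z)$ when $x\sim\mu$ and $z\sim p_\theta(\cdot\mid x)$. With $\ell_\theta=\log p_\theta(z\mid x)$, the Fisher information is $F(\theta)=\mathbb E_{P_\theta}[\nabla\ell_\theta\nabla\ell_\theta^\top]$.

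## 3 Related Work

### 3.1 Model-Based Offline RL

Fellows et al. (2025) introduce the PIL and derive (1) from it. Xiong et al. (2026) extend this to several agents, evaluating the PIL under the data distribution and assuming bounded concentrability. Their rate is also $N^{-1/2}$. The pessimistic algorithm of Wang et al. (2024) needs only single-policy coverage, which is outside our scope. Its bound is of order $N^{-1/2}$ unless the variance of the comparator's return vanishes.

### 3.2 Fast Rates

Hu et al. (2021) obtain $N^{-(1+\alpha)/2}$ for finitely many actions under a margin condition of exponent $\alpha$. They give examples suggesting that $\alpha=1$ is typical for continuous states. Duan and Wainwright (2024) obtain $1/N$ from stability conditions, and Hao et al. (2026) study fast rates under KL regularisation.

Wagenmaker et al. (2021) characterise the instance-optimal rate by the trace of a Hessian against the inverse Fisher information, assuming a three times differentiable optimal decision. Fujinami et al. (2025) match this rate up to a constant in linear quadratic control, by averaging over models. We assume nothing about the existence, uniqueness or continuity of optimal policies.

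Several ideas we use have precedents:

- Little-$o$ improvements at a fixed distribution are known in classification (Devroye et al., 1996, Theorem 6.5; Hanneke and Moran, 2026).
- Alexandrov's theorem gives quadratic growth for generic linear objectives in optimisation (Bolte et al., 2011).
- Lemma 3 is a Hausdorff-measure form of a dimension bound for convex functions due to Buczolich and Seuret (2017).
- Lemma 4 adapts the posterior contraction arguments of Ghosal et al. (2000) and Walker (2004).
- Optimality outside a null set follows Le Cam's (1953) treatment of superefficiency.

## 4 Bayesian Offline RL

Given a prior $Q_0$ on $\Theta$ and a dataset $\mathcal D_N=\{(x_i,z_i)\}_{i=1}^N$, the posterior is

$$Q_N(d\theta)\propto\prod_{i=1}^Np_\theta(z_i\mid x_i)\,Q_0(d\theta).$$

A policy $\hat\pi$ is *$\epsilon$-Bayes-optimal* for a distribution $Q$ on $\Theta$ if

$$\mathbb E_{Q}[J^{\hat\pi}(\theta)]\ge\sup_\pi\mathbb E_{Q}[J^\pi(\theta)]-\epsilon .$$

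An algorithm $\mathsf A$ is a measurable map from datasets to policies. Its expected regret is $R_N^{\mathsf A}(\theta^\star)=\mathbb E_{\theta^\star}[\Delta^{\mathsf A(\mathcal D_N)}(\theta^\star)]$. We drop the superscript when the output $\hat\pi_N$ is $\epsilon_N$-Bayes-optimal for $Q_N$, with a deterministic $\epsilon_N=o(1/N)$. Ties may be broken arbitrarily.

## 5 Regret Analysis

We first relate regret to the PIL, then derive rates, constants and lower bounds. All proofs are in Appendix A.

### 5.1 Bounding Regret with the PIL

**Assumption 1.**

I. $\ell_\theta$ is $C^2$ in $\theta$, and $\nabla\ell_\theta$ has mean zero under $p_\theta(\cdot\mid x)$ for every $x$.

II. $\sup_{\theta,\theta'\in\Omega}\mathbb E_{P_\theta}\big[|\nabla\ell_{\theta'}|^2+\|\nabla^2\ell_{\theta'}\|\big]<\infty$.

III. There is $\kappa<\infty$ such that $\mathbb E[(\partial_v\ell_\theta)^2]\le\kappa$ and $\mathbb E|\partial_v^2\ell_\theta|\le\kappa$ for all $\pi$, all $\theta\in\Omega$ and all unit vectors $v$. Here $x\sim\rho_\pi^\theta$ and $z\sim p_\theta(\cdot\mid x)$.

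IV. If $P_\theta=P_{\theta'}$, then $J^\pi(\theta)=J^\pi(\theta')$ for every $\pi$.

Parts I and II are classical likelihood conditions. Parts III and IV connect the data to deployment. Fellows et al. (2025) make this connection by requiring the empirical likelihood to converge to its mean under the policy's occupancy, and then taking a supremum over policies. We state the required uniformity explicitly, on all of $\Omega$. Given II, both III and IV follow from concentrability, $\rho_\pi^\theta\le C\mu$, but they do not require it.

Let $k=\max_\Omega\operatorname{rank}F$. We assume $k\ge1$, since otherwise no return depends on $\theta$.

**Definition.** A parameter $\theta^\star\in\Theta$ is *regular* if $\operatorname{rank}F(\theta)=k$ for every $\theta\in\Theta$ with $P_\theta=P_{\theta^\star}$.

The nondegeneracy condition behind (1) asks for finitely many true parameters, each with an invertible Hessian. This is the case $k=d$.

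For any distribution $Q$ on $\Theta$, we use the PIL under the data distribution and a smaller analogue:

$$\mathcal I(Q)=\mathbb E_{\theta\sim Q}\big[\mathrm{KL}(P_{\theta^\star}\Vert P_\theta)\big],\qquad \mathcal T(Q)=\mathbb E_{\theta\sim Q}\big[\mathrm{TV}(P_{\theta^\star},P_\theta)^2\big]\le\mathcal I(Q).$$

**Theorem 1.** *Under Assumption 1, for each $\alpha\in(0,1]$ there is a set $E_\alpha$ with $\mathcal H^{d-1+\alpha}(E_\alpha)=0$ such that the following holds. Let $\theta^\star$ be regular, let $Q$ be any distribution on $\Theta$, and let $\hat\pi$ be $\epsilon$-Bayes-optimal for $Q$.*

*(a) There is a bounded nondecreasing function $\eta$, with $\eta(t)\to0$ as $t\to0$, such that*

$$\Delta^{\hat\pi}(\theta^\star)\le\eta(\mathcal I(Q))\sqrt{\mathcal I(Q)}+2\epsilon .$$

*(b) If $\theta^\star\notin E_\alpha$, there is $C<\infty$ such that*

$$\Delta^{\hat\pi}(\theta^\star)\le C\,\mathcal I(Q)^{(1+\alpha)/2}+2\epsilon .$$

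*Neither $\eta$ nor $C$ depends on $Q$, $\epsilon$ or $\hat\pi$. Both bounds also hold with $\mathcal T$ in place of $\mathcal I$.*

With $\alpha=1$, regret is at most *linear* in the PIL at almost every regular parameter. The theorem is deterministic, so it applies to ensembles, to point estimates and to any method of collecting data.

### 5.2 Gaussian World Models

Call the model *analytic* if $\theta\mapsto\mathbb E_{P_\theta}[\phi]$ is real analytic for every bounded measurable $\phi$.

**Proposition 1.** *(a) In an analytic model satisfying Assumption 1, the irregular parameters form a set of Hausdorff dimension at most $d-1$.*

*(b) Let $\Omega$ be bounded and let $s'\sim\mathcal N(f_\theta(\psi(x)),\sigma^2\mathrm{Id})$ for a fixed $\sigma>0$. Suppose the features $\psi$ are bounded, $f$ is everywhere jointly analytic in its weights and input, and the reward is a known bounded function of $(x,s')$. If the support of $\psi(x)$ under $\mu$ has an interior point, then the model is analytic and satisfies Assumption 1.*

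Part (b) includes tanh, sigmoid, softplus and GELU networks of any width and depth.

### 5.3 Frequentist Rates of Bayesian Offline RL

**Assumption 2.** The prior has a continuous positive density on $\Theta$. Given the earlier datapoints, $x_i$ is drawn by a rule not involving $\theta$, from a law between $c_0\mu$ and $\mu/c_0$ for a fixed $c_0\in(0,1]$. Then $z_i\sim p_{\theta^\star}(\cdot\mid x_i)$.

Independent sampling is the case $c_0=1$. Our main result is the following.

**Theorem 2.** *Under Assumptions 1 and 2, every regular $\theta^\star$ in the interior of $\Theta$ satisfies*

$$R_N(\theta^\star)=o\big(N^{-1/2}\big).$$

*If also $\theta^\star\notin E_\alpha$, then*

$$R_N(\theta^\star)=\mathcal O\big(N^{-(1+\alpha)/2}\big).$$

*In an analytic model, the second bound holds for $\mathcal H^{d-1+\alpha}$-almost every $\theta^\star\in\Theta$. In particular, $R_N(\theta^\star)=\mathcal O(1/N)$ for almost every $\theta^\star$.*

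Assumption 2 is used only to show that $\mathbb E[\mathcal T(Q_N)]=\mathcal O(1/N)$. The conclusions therefore hold for any sampling scheme and any approximate posterior with expected PIL of order $1/N$. If the PIL has this order only in probability, Theorem 1 gives the same rates in probability.

### 5.4 Efficiency of the Bayes-Optimal Policy

To identify the leading constant, we restrict to identifiable models.

**Assumption 3.** The data are i.i.d. On $\Theta$, the map $\theta\mapsto P_\theta$ is injective and $F\succeq\lambda\,\mathrm{Id}$ for some $\lambda>0$. The function $\ell_\theta$ is $C^3$. Its first three derivatives have uniformly bounded third moments, under $P_\theta$ and at every time step of every policy in $\mathcal M_\theta$, for $\theta\in\Omega$.

By Lemma 1 and Alexandrov's theorem, $V$ has a second-order expansion at almost every $\theta$. At such a point, let $\mathcal K(\theta)$ be the set of limits of $\nabla^2V(\theta)-\nabla^2J^{\pi_n}(\theta)$ along sequences of policies with $\Delta^{\pi_n}(\theta)\to0$. This set is nonempty and compact. Define

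$$\Lambda(\theta)=\frac12\min_{M\in\mathcal K(\theta)}\operatorname{tr}\big(F(\theta)^{-1}M\big).\tag{2}$$

The minimum is needed because policies that are equally good in $\mathcal M_\theta$ can differ in their sensitivity to model error.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) Every algorithm satisfies $\limsup_N NR_N^{\mathsf A}(\theta)\ge\Lambda(\theta)$ for almost every $\theta$.*

*(b) The Bayes-optimal policy satisfies $\liminf_N NR_N(\theta)\le\Lambda(\theta)$ for almost every $\theta$. Moreover, $NR_N(\theta)\to\Lambda(\theta)$ for almost every $\theta$ at which the minimiser in (2) is unique.*

*(c) For every axis-parallel cube $B\subset\Theta$ of side $l\ge\sqrt{(1-\gamma)/\kappa}$,*

$$\frac1{l^d}\int_B\limsup_N NR_N(\theta)\,d\theta\le\frac\kappa\lambda\cdot\frac{d\,\mathcal R_{\max}}{1-\gamma}.$$

The minimiser is always unique when $d=1$. For a given $\mathcal K(\theta)$, it is unique for almost every matrix $F^{-1}$, because the minimum is concave in $F^{-1}$ and hence almost everywhere differentiable.

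In units of $\mathcal R_{\max}$, the order in (c) is $d/((1-\gamma)N)$. This is the square of the order in (1).

### 5.5 Lower Bounds

**Theorem 4.** *Fix $d\ge1$ and $\gamma\in(0,1)$.*

*(a) For every positive sequence $b_N\to0$, there is a two-action model satisfying Assumptions 1–3 in which every algorithm $\mathsf A$ has both of the following properties:*

- *$R_N^{\mathsf A}(\theta)\ne\mathcal O(b_N/\sqrt N)$ at some interior $\theta$.*
- *For every $\alpha\in(0,1]$, the set $\{\theta:R_N^{\mathsf A}(\theta)\neq\mathcal O(N^{-(1+\alpha)/2})\}$ has Hausdorff dimension at least $d-1+\alpha$.*

*(b) There is a model satisfying Assumptions 1–3, with $\Theta=[0,1]^d$, $\kappa=3$ and $\lambda=1$, in which*

$$\Lambda(\theta)\ge\frac\gamma7\cdot\frac{d\,\mathcal R_{\max}}{1-\gamma}\quad\text{for every }\theta .$$

## 6 Conclusion

In a uniformly smooth model, the Bayes-optimal policy beats the $1/\sqrt N$ rate at every regular interior parameter and achieves $1/N$ at almost every one. The exceptional sets for the intermediate rates have the smallest dimension that any algorithm can guarantee.

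Like (1), these results concern a fixed environment. Their constants are not uniform in that environment, so they are consistent with the $1/\sqrt N$ minimax rate. We make no claim about misspecified models, irregular parameters, or data that do not identify policy values.

# Supplementary Materials

## A Proofs

### A.1 Primer on the Results Used

**(F1)** For probability densities $p,q$, we have $2\mathrm{TV}^2\le\mathrm{KL}$, $\int\sqrt{pq}\le1-\mathrm{TV}^2/2$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Section 2.4).

**(F2)** Let $s>0$. For a nonnegative Radon measure $\nu$, $\limsup_{r\to0}r^{-s}\nu(B(y,r))$ is finite at $\mathcal H^s$-almost every $y$ (Ambrosio et al., 2000, Theorem 2.56). The following facts come directly from the definition of $\mathcal H^s$ by coverings.

- Lipschitz maps preserve $\mathcal H^s$-null sets.
- The product of an $\mathcal H^s$-null set with a ball in $\mathbb R^n$ is $\mathcal H^{s+n}$-null.
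- If $\nu(B(y,r))\le Cr^s$ for all balls, every set of positive $\nu$-measure has dimension at least $s$.

**(F3)** A convex function has a second-order Taylor expansion at almost every point. This is Alexandrov's theorem (Evans and Gariepy, 1992, Section 6.4).

**(F4)** If $T:\Omega\to\mathbb R^k$ is $C^\infty$ and $k\le d$, the image of $\{\operatorname{rank}DT<k\}$ has dimension at most $k-1$ (Federer, 1969, Theorem 3.4.3). The zero set of a nonzero real analytic function on $\Omega$ has dimension at most $d-1$ (Mityagin, 2015).

**(F5)** Suppose the data are i.i.d. from $P_\theta$, the root density is $C^1$ in the parameter, and $F$ is continuous and nonsingular at $\theta$. Suppose the prior density is continuous and positive near $\theta$, and that $\theta$ can be tested uniformly consistently against the complement of each neighbourhood. Then the posterior law of $\sqrt N(\theta'-\theta)$ is within total variation distance $o_P(1)$ of $\mathcal N(Z_N,F(\theta)^{-1})$, where $Z_N\Rightarrow\mathcal N(0,F(\theta)^{-1})$. This is the Bernstein–von Mises theorem (van der Vaart, 1998, Lemma 7.6 and Theorem 10.1).

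### A.2 Proof of Theorem 1

Assumption 1 holds throughout. We first show that returns are smooth, uniformly over policies. Put

$$G=\frac{\mathcal R_{\max}}2\sqrt{\frac\kappa{1-\gamma}},\qquad L=\frac{\kappa\mathcal R_{\max}}{1-\gamma}.$$

**Lemma 1.** *Each $J^\pi$ is $G$-Lipschitz with an $L$-Lipschitz gradient. Hence $V$ is $G$-Lipschitz and $V+\frac L2|\cdot|^2$ is convex.*

*The map $\theta\mapsto P_\theta$ is Lipschitz in total variation. For bounded $\phi$, the function $\mathbb E_{P_\theta}[\phi]$ has the bounded Lipschitz gradient $\mathbb E_{P_\theta}[\phi\nabla\ell_\theta]$.*

*Under Assumption 3, $F$ is Lipschitz, and $\nabla^2J^\pi$ exists and is Lipschitz uniformly in $\pi$.*

*Proof.* Let $q_\theta$ be $C^2$ densities with $\int|\partial_vq_\theta|\le a$ and $\int|\partial_v^2q_\theta|\le b$ for all unit $v$. Polarisation gives the same bound $b$ for mixed second derivatives. Taylor's formula and Tonelli's theorem give

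$$\int|q_{\theta+u}-q_\theta-\partial_uq_\theta|\le\tfrac b2|u|^2,\qquad\int|\partial_vq_{\theta+u}-\partial_vq_\theta|\le b|u|.$$

So if $|\phi|\le1$, the function $\int\phi q_\theta$ has gradient $\int\phi\nabla q_\theta$, which is bounded by $a$ and is $b$-Lipschitz. Applied to $P_\theta$, using II, this proves the second paragraph of the lemma.

Next let $\tau$ be independent of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Then $J^\pi=\mathbb E[r_\tau]/(1-\gamma)$. Up to a factor free of $\theta$, the trajectory stopped after step $\tau$ has density $q_\theta=\prod_{t\le\tau}p_\theta(z_t\mid x_t)$. With $S=\sum_{t\le\tau}\partial_v\ell_\theta(z_t\mid x_t)$,

$$\partial_vq_\theta=q_\theta S,\qquad\partial_v^2q_\theta=q_\theta(S^2+\partial_vS).$$

The summands of $S$ are martingale differences, and $\Pr(\tau\ge t)=\gamma^t$. By III, both $\mathbb E[S^2]$ and $\mathbb E|\partial_vS|$ are at most $\kappa/(1-\gamma)$. After subtracting a constant, $r_\tau/(1-\gamma)$ is bounded by $\mathcal R_{\max}/2$. This gives the constants $G$ and $L$. The claims about $V$ follow by taking suprema.

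Under Assumption 3, each third derivative of $q_\theta$, divided by $q_\theta$, is a sum of products of at most three sums of derivatives of $\ell_\theta$. Hölder's inequality bounds its absolute mean by $C\,\mathbb E[(\tau+1)^3]$. The first argument therefore applies one order higher. Likewise, the derivatives of $p_\theta\nabla\ell_\theta\nabla\ell_\theta^\top$ are bounded in $L^1$, so $F$ is Lipschitz. ∎

The next lemma removes redundant directions from the parameter. Let $\Omega_k=\{\theta\in\Omega:\operatorname{rank}F(\theta)=k\}$.

**Lemma 2.** *Every $\theta_0\in\Omega_k$ has an open neighbourhood $U\subset\Omega_k$ and a bi-Lipschitz bijection $(T,T'):U\to W\times W'$, where $W\subset\mathbb R^k$ and $W'\subset\mathbb R^{d-k}$ are open balls, with the following properties.*

*(i) $T(\theta)=\mathbb E_{P_\theta}[\phi]$ for some $\phi$ with $|\phi|\le1/2$. Thus $T$ is defined on all of $\Omega$, and $|T(\theta)-T(\theta')|\le\mathrm{TV}(P_\theta,P_{\theta'})$.*

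*(ii) There is a map $\sigma:W\to U$, with bounded Lipschitz derivative, such that $P_\theta=P_{\sigma(T(\theta))}$ for all $\theta\in U$.*

We call $(U,T,\sigma)$ a *chart*.

*Proof.* Choose a $k\times d$ matrix $A$ such that $AF(\theta_0)$ has rank $k$. Let $\phi$ be a small multiple of $A\nabla\ell_{\theta_0}\mathbf 1\{|\nabla\ell_{\theta_0}|\le n\}$. For large $n$, the matrix $DT(\theta)=\mathbb E_{P_\theta}[\phi\nabla\ell_\theta^\top]$ has rank $k$ at $\theta_0$, and hence near $\theta_0$.

If $F(\theta)v=0$, then $\partial_v\ell_\theta=0$ almost surely. Therefore

$$\ker F(\theta)\subset\ker DT(\theta)\quad\text{for all }\theta\in\Omega.\tag{3}$$

Since $\operatorname{rank}F\le k$, the two kernels coincide near $\theta_0$.

Choose a linear map $T'$ such that $(T,T')$ has an invertible derivative at $\theta_0$. The inverse function theorem gives $U$, $W$ and $W'$, with an inverse whose derivative is bounded and Lipschitz. Set $\sigma(y)=(T,T')^{-1}(y,T'(\theta_0))$.

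Each $\theta\in U$ is joined to $\sigma(T(\theta))$ by a $C^1$ path $\theta_t$ on which $T$ is constant. Its velocity lies in $\ker F(\theta_t)$. So the $L^1$ distance between the densities at its endpoints is at most $\int_0^1\mathbb E_{P_{\theta_t}}|\partial_{\dot\theta_t}\ell_{\theta_t}|\,dt=0$. ∎

**Lemma 3.** *Let $f$ be convex on an open ball in $\mathbb R^k$, and let $\alpha\in(0,1]$. At $\mathcal H^{k-1+\alpha}$-almost every $y$,*

$$D(u):=f(y+u)+f(y-u)-2f(y)=\mathcal O(|u|^{1+\alpha})\quad\text{as }u\to0.$$

*Proof.* The distributional Laplacian $\nu$ of $f$ is a nonnegative Radon measure. By (F2), it suffices to treat points $y$ with $\nu(B(y,r))\le Cr^{k-1+\alpha}$ for small $r$.

Let $A(r)$ be the mean of $f$ on the sphere of radius $r$ about $y$. For smooth $f$, the divergence theorem gives $A'(r)=c_kr^{1-k}\nu(B(y,r))$. Apply this to mollifications of $f$ and pass to the limit. For small $r>r_0>0$ we get

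$$A(r)-A(r_0)\le c_k\int_{r_0}^rt^{1-k}\nu(B(y,2t))\,dt\le Cr^{1+\alpha}.$$

Letting $r_0\to0$ shows that the mean of $D$ on $B(0,r)$ is $\mathcal O(r^{1+\alpha})$.

By convexity, $D(u)$ is at most the mean of $D$ on $B(u,|u|)$. Since $D\ge0$, that mean is at most $2^k$ times the mean on $B(0,2|u|)$. ∎

**Proof of Theorem 1.** By (F1), it suffices to prove the bounds with $\mathcal T$.

*Step 1: the exceptional set.* Cover $\Omega_k$ by countably many charts $(U_i,T_i,\sigma_i)$. For each $i$, the functions $j_i^\pi=J^\pi\circ\sigma_i$ have gradients that are bounded and Lipschitz, uniformly in $\pi$. So $v_i=V\circ\sigma_i$ becomes convex after adding a quadratic. By Lemma 3, outside an $\mathcal H^{k-1+\alpha}$-null set $\mathcal Z_i\subset W_i$,

$$v_i(y+u)+v_i(y-u)-2v_i(y)=\mathcal O(|u|^{1+\alpha}).\tag{4}$$

Define

$$E_\alpha=\{\theta\in\Omega_k:\ P_\theta=P_{\sigma_i(y)}\text{ for some }i\text{ and some }y\in\mathcal Z_i\}.$$

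If $\theta\in E_\alpha\cap U_n$, then $T_n(\theta)$ lies in $\bigcup_iT_n(\sigma_i(\mathcal Z_i))$. This union is $\mathcal H^{k-1+\alpha}$-null, because each $T_n\circ\sigma_i$ is Lipschitz. The product structure of $U_n$ and (F2) now give $\mathcal H^{d-1+\alpha}(E_\alpha)=0$.

*Step 2: linearisation.* Fix a regular $\theta^\star$ and put $\delta(\theta)=\mathrm{TV}(P_{\theta^\star},P_\theta)$. The zero set of $\delta$ in $\Theta$ is a compact subset of $\Omega_k$. Cover it by finitely many of the charts, each of which meets it. Relabel these $U_1,\dots,U_K$, with $\theta^\star\in U_1$. By compactness, $\delta\ge\delta_0>0$ on the rest of $\Theta$.

Set $y_i=T_i(\theta^\star)$. As $U_i$ meets the zero set, $y_i\in W_i$ and $P_{\sigma_i(y_i)}=P_{\theta^\star}$. By IV,

$$J^\pi(\theta^\star)=j_i^\pi(y_i),\qquad J^\pi(\theta)=j_i^\pi(T_i(\theta))\quad\text{for }\theta\in U_i .$$

Let $\iota_i:\mathbb R^k\to\mathbb R^{kK}$ be the inclusion of the $i$th block. Put $\xi(\theta)=\iota_i(T_i(\theta)-y_i)$, where $U_i$ is the first of these $K$ charts containing $\theta$. Put $\xi(\theta)=0$ if there is none. The vectors $g_\pi=\sum_i\iota_i\nabla j_i^\pi(y_i)$ are uniformly bounded. For all $\pi$ and all $\theta\in\Theta$,

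$$|\xi(\theta)|\le\delta(\theta),\qquad|J^\pi(\theta)-J^\pi(\theta^\star)-g_\pi\cdot\xi(\theta)|\le C\delta(\theta)^2.\tag{5}$$

Inside the charts this follows from Lemma 2(i) and Taylor's theorem. Outside them it follows from $\delta\ge\delta_0$.

*Step 3: regret is bounded by a second difference.* Define

$$\Phi(w)=\sup_\pi\{g_\pi\cdot w-\Delta^\pi(\theta^\star)\}.$$

This function is convex and Lipschitz, and $\Phi(0)=0$. Take $w=\mathbb E_Q[\xi]$, so that $|w|\le\sqrt{\mathcal T(Q)}$. Averaging (5) over $Q$ and using $\epsilon$-optimality gives

$$g_{\hat\pi}\cdot w-\Delta^{\hat\pi}(\theta^\star)\ge\Phi(w)-2C\mathcal T(Q)-\epsilon .$$

By the definition of $\Phi$, we also have $2g_{\hat\pi}\cdot w-\Delta^{\hat\pi}(\theta^\star)\le\Phi(2w)$. Eliminating $g_{\hat\pi}\cdot w$ yields

$$\Delta^{\hat\pi}(\theta^\star)\le\Phi(2w)-2\Phi(w)+4C\mathcal T(Q)+2\epsilon.\tag{6}$$

*Step 4: part (a).* For each unit vector $e$, the quotient $\Phi(te)/t$ is bounded and monotone in $t$, so it converges as $t\downarrow0$. These quotients are uniformly Lipschitz in $e$, so the convergence is uniform on the unit sphere. Hence $\Phi(2w)-2\Phi(w)=o(|w|)$. Since $\mathcal T\le1$, part (a) follows from (6) with $\eta(0)=0$ and

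$$\eta(t)=4C\sqrt{\min(t,1)}+\sup_{0<|w|\le\sqrt t}\frac{\Phi(2w)-2\Phi(w)}{|w|}.$$

*Step 5: part (b).* If $\theta^\star\notin E_\alpha$, then $y_i\notin\mathcal Z_i$ for every $i\le K$. Taking suprema in the Taylor expansion of $j_i^\pi$ gives

$$\Phi(\iota_iu)=v_i(y_i+u)-v_i(y_i)+\mathcal O(|u|^2).$$

Let $H(w)=\Phi(w)+\Phi(-w)$. By (4), $H(\iota_iu)\le C|u|^{1+\alpha}$ for small $u$. The bound extends to all $u$ because $H$ is Lipschitz. Writing $w=K^{-1}\sum_i\iota_i(Kw_i)$ and using convexity, we get $H(w)\le C|w|^{1+\alpha}$ for all $w$.

Finally, $0=\Phi(0)\le\frac23\Phi(w)+\frac13\Phi(-2w)$. Hence

$$\Phi(2w)-2\Phi(w)\le H(2w)\le C\,\mathcal T(Q)^{(1+\alpha)/2}.$$

Substituting into (6) and using $\mathcal T\le1$ completes the proof. ∎

**Proof of Proposition 1.** (a) Take the map $T$ of any chart. It is analytic on $\Omega$. The set $\mathcal Z=\{\operatorname{rank}DT<k\}$ is the zero set of the nonzero analytic function $\det(DT\,DT^\top)$. By (F4), $\dim\mathcal Z\le d-1$ and $\dim T(\mathcal Z)\le k-1$.

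If $\theta^\star$ is irregular, some $\theta$ with $P_\theta=P_{\theta^\star}$ has $\operatorname{rank}F(\theta)<k$. By (3), $\theta\in\mathcal Z$, so $T(\theta^\star)\in T(\mathcal Z)$. Away from $\mathcal Z$, the map $T$ is locally a coordinate projection after a smooth change of variables. By (F2), $T^{-1}(T(\mathcal Z))$ therefore has dimension at most $d-1$.

(b) The mean function and its derivatives are bounded for bounded weights and inputs. So the first two derivatives of $\ell_\theta$ are bounded by $C(1+|s'|)$, and I–III hold.

By compactness, $f_\theta$ extends holomorphically and boundedly to a complex neighbourhood of each parameter, uniformly over the features. On that neighbourhood the Gaussian density is dominated by an integrable function. So $\mathbb E_{P_\theta}[\phi]$ is analytic.

If $P_\theta=P_{\theta'}$, then $f_\theta=f_{\theta'}$ on the support of the features, by continuity. This support contains an open set, so the two functions agree everywhere. This gives IV. ∎

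### A.3 Proof of Theorem 2

We keep the notation of Step 2 above. We need posterior contraction in expectation, with no logarithmic loss.

**Lemma 4.** *Under Assumptions 1 and 2, at every regular interior $\theta^\star$,*

$$\sup_N\mathbb E\Big[\mathbb E_{Q_N}\big[(\sqrt N\delta(\theta))^3\big]\Big]<\infty .$$

*Proof.* Let $\mathcal L_N(\theta)=\prod_ip_\theta(z_i\mid x_i)/p_{\theta^\star}(z_i\mid x_i)$.

*Geometry.* For $2r\le\delta_0$, the set $\{\theta\in\Theta:\delta<2r\}$ is covered by the sets $\{\theta\in U_i:|T_i(\theta)-y_i|<2r\}$. On $U_i$, Lemmas 1 and 2 give $\mathrm{TV}(P_\theta,P_{\theta'})\le C|T_i(\theta)-T_i(\theta')|$. So the shell $\{r\le\delta<2r\}$ has prior mass at most $Cr^k$. It also splits into at most $C$ Borel cells of total variation diameter at most $r/2$. Both claims extend to larger $r$ by compactness.

*Numerator.* For a cell $A$ of positive prior mass,

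$$\int_A\mathcal L_N\,dQ_0=Q_0(A)\prod_{i=1}^N\frac{\bar p_i(z_i\mid x_i)}{p_{\theta^\star}(z_i\mid x_i)},\qquad\bar p_i=\int p_\theta\,Q_{i-1}(d\theta\mid A).$$

Any mixture of $\{P_\theta:\theta\in A\}$ is at distance at least $r/2$ from $P_{\theta^\star}$. By (F1), the nonnegative function

$$x\mapsto1-\int\sqrt{\bar p_i(\cdot\mid x)\,p_{\theta^\star}(\cdot\mid x)}$$

has $\mu$-mean at least $r^2/8$. Given the past, the square root of the $i$th factor therefore has mean at most $1-c_0r^2/8$. Hence

$$\mathbb E\Big[\Big(\int_A\mathcal L_N\,dQ_0\Big)^{1/2}\Big]\le Cr^{k/2}e^{-c_0Nr^2/8}.$$

Let $t\ge1$ and $b=c_0/16$. Summing over the cells of the shells with $r=2^jt/\sqrt N$, $j\ge0$, gives

$$\mathbb E\Big[\Big(\int_{\{\sqrt N\delta\ge t\}}\mathcal L_N\,dQ_0\Big)^{1/2}\Big]\le CN^{-k/4}e^{-bt^2}.\tag{7}$$

*Denominator.* Let $B_N=\{\theta\in U_1\cap\Theta:|T_1(\theta)-y_1|\le N^{-1/2}\}$. As $\theta^\star$ is interior, $Q_0(B_N)\ge cN^{-k/2}$.

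For $\theta\in B_N$, the laws $P_\theta$ and $P_{\theta^\star}$ are also given by the parameters $\sigma_1(T_1(\theta))$ and $\sigma_1(y_1)$. These are within $C/\sqrt N$ of each other. Taylor's formula, I and II then give

$$\mathrm{KL}(P_{\theta^\star}\Vert P_\theta)\le C/N,\qquad\mathbb E_{P_{\theta^\star}}[(\ell_\theta-\ell_{\theta^\star})^2]\le C/N.$$

Let $Y_i$ be the average of $(\ell_\theta-\ell_{\theta^\star})(z_i\mid x_i)$ over $Q_0(\cdot\mid B_N)$. The conditional law of $x_i$ is at most $\mu/c_0$, and the KL divergence at each $x$ is nonnegative. So $|\mathbb E[Y_i\mid\text{past}]|$ and $\mathbb E[Y_i^2\mid\text{past}]$ are at most $C/N$. Splitting $\sum_iY_i$ into a martingale and its conditional means gives $\mathbb E[(\sum_iY_i)^2]\le C$.

By Jensen's and Markov's inequalities, with probability at least $1-Ct^{-4}$,

$$\int\mathcal L_N\,dQ_0\ge Q_0(B_N)\,e^{\sum_iY_i}\ge cN^{-k/2}e^{-bt^2}.\tag{8}$$

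A probability is at most its square root, so (7) and (8) give

$$\mathbb E\big[Q_N(\sqrt N\delta\ge t)\big]\le Ct^{-4}+Ce^{-bt^2/2}.$$

Multiplying by $3t^2$ and integrating over $t\ge1$ proves the lemma. ∎

**Proof of Theorem 2.** Write $\mathcal T_N=\mathcal T(Q_N)$. Lemma 4 gives $\mathbb E[\mathcal T_N]=\mathcal O(1/N)$, so $\mathbb E[\eta(\mathcal T_N)^2]\to0$ by bounded convergence. By Theorem 1(a) and the Cauchy–Schwarz inequality,

$$\sqrt N R_N(\theta^\star)\le\sqrt{\mathbb E[\eta(\mathcal T_N)^2]\;N\,\mathbb E[\mathcal T_N]}+2\sqrt N\epsilon_N\to0.$$

If $\theta^\star\notin E_\alpha$, then Theorem 1(b) and Jensen's inequality give

$$R_N(\theta^\star)\le C(\mathbb E[\mathcal T_N])^{(1+\alpha)/2}+2\epsilon_N .$$

In an analytic model, the irregular parameters and the boundary of $\Theta$ have dimension at most $d-1$. Both sets are therefore $\mathcal H^{d-1+\alpha}$-null. ∎

### A.4 Proof of Theorem 3

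On the interior of $\Theta$, define

$$m(\theta)=\inf_{n\ge1}\ \sup\big\{\operatorname{tr}\big(F(\theta)^{-1}\nabla^2J^\pi(\theta)\big):\Delta^\pi(\theta)<1/n\big\}.$$

Each supremum is lower semicontinuous, so $m$ is a bounded Borel function. Wherever $V$ has a second-order expansion,

$$2\Lambda=\operatorname{tr}(F^{-1}\nabla^2V)-m.\tag{9}$$

Call an interior point *typical* if $V$ has such an expansion there, it is a Lebesgue point of $m$, and it lies outside $E_1$. By (F3), almost every point is typical.

Fix a typical $\theta$. Put $\Sigma=F(\theta)^{-1}$, and let $\mathcal K_0$ be the set of minimisers in (2). On $\sqrt N(\Theta-\theta)$, define the rescaled regret

$$\Delta_N^\pi(u)=N\Delta^\pi(\theta+u/\sqrt N)\ge0 .$$

By Lemma 1, there is a quadratic polynomial $q_N^\pi$, with constant term $N\Delta^\pi(\theta)$ and Hessian $\nabla^2V(\theta)-\nabla^2J^\pi(\theta)$, such that

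$$\sup_\pi|\Delta_N^\pi(u)-q_N^\pi(u)|\le|u|^2\,\omega(|u|/\sqrt N).\tag{10}$$

Here $\omega$ is bounded and tends to zero at zero.

**Lemma 5.** *Along any sequence $N\to\infty$, let distributions $\nu_N$ on $\sqrt N(\Theta-\theta)$ converge in total variation to $\mathcal N(\zeta,\Sigma)$.*

*(i) Any policies $\pi_N$ satisfy $\liminf\mathbb E_{\nu_N}[\Delta_N^{\pi_N}]\ge\Lambda(\theta)$.*

*(ii) Suppose also that the $\nu_N$ have bounded third moments, and that $\pi_N$ minimises $\mathbb E_{\nu_N}[\Delta_N^\pi]$ up to $o(1)$. Then*

$$\mathbb E_{\nu_N}[\Delta_N^{\pi_N}]\to\Lambda(\theta),\qquad\min_{M\in\mathcal K_0}\big|\Delta_N^{\pi_N}(0)-\tfrac12\zeta^\top M\zeta\big|\to0.$$

*Proof.* (i) Take any subsequence along which the expectations have a finite limit. Suppose the coefficient vector of $q_N^{\pi_N}$ is unbounded, and divide by its norm. By (10), along a further subsequence the normalised regrets converge locally uniformly to a nonzero, nonnegative polynomial. Its Gaussian integral over the unit ball is positive. So the original expectations diverge, which is a contradiction.

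The coefficients are therefore bounded. Along a further subsequence, $\Delta_N^{\pi_N}$ converges locally uniformly to a quadratic $q\ge0$. Since $\Delta^{\pi_N}(\theta)\to0$, the Hessian $M$ of $q$ lies in $\mathcal K(\theta)$. Integrating over large balls and using nonnegativity gives

$$\lim\mathbb E_{\nu_N}[\Delta_N^{\pi_N}]\ge\mathbb E_{\mathcal N(\zeta,\Sigma)}[q]=q(\zeta)+\tfrac12\operatorname{tr}(\Sigma M)\ge\Lambda(\theta).\tag{11}$$

(ii) We construct comparison policies. As $\theta$ is a Lebesgue point of $m$, there are $\zeta_N\to\zeta$ such that $\theta_N=\theta+\zeta_N/\sqrt N$ satisfies $m(\theta_N)\to m(\theta)$. Choose $\pi_N'$ with

$$\Delta^{\pi_N'}(\theta_N)<N^{-2},\qquad\operatorname{tr}\big(F(\theta_N)^{-1}\nabla^2J^{\pi_N'}(\theta_N)\big)\ge m(\theta_N)-1/N.$$

Let $M_N$ be the Hessian of $q_N^{\pi_N'}$. These matrices are bounded. By Lemma 1 and (9), $\operatorname{tr}(\Sigma M_N)\le2\Lambda(\theta)+o(1)$.

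By (10), $q_N^{\pi_N'}(\zeta_N)\to0$, and $q_N^{\pi_N'}\ge-o(1)$ on $B(\zeta_N,1)$. Moving a distance $t\le1$ against the gradient gives

$$t\,|\nabla q_N^{\pi_N'}(\zeta_N)|\le Ct^2+o(1).$$

So this gradient tends to zero.

The bound on third moments makes the first two moments of $\nu_N$ converge. It also makes the mean of the error in (10) tend to zero. Hence

$$\mathbb E_{\nu_N}[\Delta_N^{\pi_N'}]=\tfrac12\operatorname{tr}(\Sigma M_N)+o(1)\le\Lambda(\theta)+o(1).$$

The near-minimisers $\pi_N$ satisfy the same upper bound. Thus equality holds in (11) for every subsequential limit $q$, which forces $q(\zeta)=0$ and $M\in\mathcal K_0$. As $q\ge0$, it follows that $q(u)=\frac12(u-\zeta)^\top M(u-\zeta)$. Evaluating at $u=0$ proves the last claim. ∎

**Proof of Theorem 3.** *Passing to random posteriors.* Let the true parameter be a typical point $\theta$. It is regular, with $k=d$. Lemma 2, injectivity and compactness give $\delta(\theta')\ge c|\theta'-\theta|$ on $\Theta$. By Lemma 4, the third posterior moments of $\sqrt N|\theta'-\theta|$ are therefore tight.

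By compactness, the probabilities of finitely many events separate $\theta$ uniformly from the complement of any neighbourhood. Their empirical frequencies give uniformly consistent tests, so (F5) applies.

Lemma 5 holds along every sequence. Its conclusions therefore hold to any given accuracy once $N$ is large and the total variation error is small, uniformly over bounded centres $\zeta$ and, in (ii), bounded third moments. Otherwise a subsequence would contradict the lemma. By tightness, the conclusions hold in probability for the posterior. Writing $\Xi_N=N\Delta^{\hat\pi_N}(\theta)$, we obtain

$$N\,\mathbb E_{Q_N}[\Delta^{\hat\pi_N}]\xrightarrow{P}\Lambda(\theta),\qquad\min_{M\in\mathcal K_0}\big|\Xi_N-\tfrac12Z_N^\top MZ_N\big|\xrightarrow{P}0.\tag{12}$$

Since $\theta\notin E_1$, Theorem 1(b) and Lemma 4 also give

$$\sup_N\mathbb E_\theta[\Xi_N^{3/2}]<\infty.\tag{13}$$

Finally, suppose $\theta$ is a density point of a Borel set $B$. Then (F5) gives $Q_N(B)\to1$ in probability. So the Gaussian approximation also holds for $Q_N(\cdot\mid B)$.

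*Part (a).* Suppose the claim fails. Then there are a set $B$ of positive measure, a number $a$ and an integer $N_0$ such that $NR_N^{\mathsf A}\le a<\Lambda$ on $B$ for all $N\ge N_0$. Draw $\theta\sim Q_0(\cdot\mid B)$, then draw the data, and set

$$X_N=\mathbb E\big[N\Delta^{\mathsf A(\mathcal D_N)}(\theta)\mid\mathcal D_N\big]=N\,\mathbb E_{Q_N(\cdot\mid B)}\big[\Delta^{\mathsf A(\mathcal D_N)}\big].$$

Then $\mathbb E[X_N]\le a$. At almost every $\theta\in B$, Lemma 5(i) gives $X_N\ge\Lambda(\theta)-o_P(1)$. Fatou's lemma now gives $\liminf\mathbb E[X_N]\ge\mathbb E[\Lambda(\theta)]>a$, a contradiction.

*Part (b).* If $\mathcal K_0=\{M\}$, then (12) and (13) give $\mathbb E_\theta[\Xi_N]\to\frac12\operatorname{tr}(\Sigma M)=\Lambda(\theta)$.

For the general claim, suppose that $NR_N\ge a>\Lambda$ for all $N\ge N_0$ on a set $B$ of positive measure. Shrink $B$ so that (13) holds uniformly on it. Define $X_N$ as in part (a), for the Bayes-optimal policy. By the conditional Jensen inequality, $X_N$ is bounded in $L^{3/2}$. By (12),

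$$X_N\le\frac{N\,\mathbb E_{Q_N}[\Delta^{\hat\pi_N}]}{Q_N(B)}\xrightarrow{P}\Lambda(\theta).$$

Hence $\limsup\mathbb E[X_N]\le\mathbb E[\Lambda(\theta)]<a$. This contradicts $\mathbb E[X_N]\ge a$.

*Part (c).* Every $M\in\mathcal K(\theta)$ satisfies $M\preceq\nabla^2V+L\,\mathrm{Id}$, and the latter matrix is positive semidefinite. By (12) and (13),

$$\limsup_N NR_N(\theta)\le\tfrac12\operatorname{tr}\big(\Sigma(\nabla^2V+L\,\mathrm{Id})\big)\le\frac1{2\lambda}\sum_{i=1}^d(\partial_i^2V+L).$$

The integral of the pointwise second derivative of a convex function is at most the increase in its slope. So on each segment of the cube parallel to the $i$th axis, the $i$th summand has integral at most $2G+Ll$. By Fubini's theorem, the average of the right-hand side over the cube is at most $d(L+2G/l)/(2\lambda)$. The condition on $l$ says that $2G/l\le L$, which proves the claim. ∎

### A.5 Proof of Theorem 4

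Both examples use i.i.d. data and a uniform prior.

**Part (a).** *The model.* Let $\Omega=(-2,3)^d$ and $\Theta=[-1,2]^d$. The state space is the disjoint union of $[0,1]$ and $\mathbb R^d$, and the actions are $0$ and $1$. The initial state lies in $[0,1]$, and every next state has law $\mathcal N(\theta,\mathrm{Id})$.

Rewards are Bernoulli and independent of the next state. Their mean is $1/2$, except that action $1$ in a state $s\in[0,1]$ has mean $1/2+(\theta_1-s)/8$. All means lie in $(1/8,7/8)$. For any $\mu$ and $P_0$, Assumptions 1–3 hold and $\mathrm{KL}(P_\theta\Vert P_{\theta'})\le|\theta-\theta'|^2$. Taking the wrong action in an initial state $s$ costs $|\theta_1-s|/8$.

*The initial distribution.* Call a positive sequence $(l_n)$ a *scale sequence* if $l_1\le1/2$ and $l_{n+1}\le\varrho\,l_n$ for some $\varrho<1/2$. It defines a Cantor set of points $\sum_ne_nl_n$, with digits $e_n\in\{0,1\}$.

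Fix the first $n-1$ digits. The points with $e_n=0$ are separated from those with $e_n=1$ by a gap of length at least $(1-2\varrho)l_n$. We require $P_0$ to give mass at least $c\,2^{-n}n^{-2}$ to the midpoint of each of these $2^{n-1}$ gaps, for every $n$. These masses are summable. So a single $P_0$ can meet the requirement for countably many scale sequences, with $c$ depending on the sequence.

We use the following scale sequences:

- $l_n=2^{-n/\beta}$, for every rational $\beta\in(0,1)$;
- $l_n=N_n^{-1/2}$, for integers satisfying $N_1\ge4$, $N_{n+1}\ge9N_n$ and $b_{N_n}\le4^{-n}$.

*The testing argument.* Fix one of these sequences. Put $N_n=\lceil l_n^{-2}\rceil$ and $a_n=l_n2^{-n}n^{-2}$. Let $\Gamma$ be the law of $\theta$ when $\theta_1$ has independent fair digits and the other coordinates are independent and uniform on $[0,1]$. Let $\theta^{(n)}$ be $\theta$ with its $n$th digit flipped.

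We have $|\theta-\theta^{(n)}|=l_n$. So datasets of size $N_n$ from these two parameters have KL divergence at most $2$. At the midpoint of the gap between them, they require opposite actions. By (F1), the two probabilities of error sum to at least $e^{-2}/2$. Therefore

$$R_{N_n}^{\mathsf A}(\theta)+R_{N_n}^{\mathsf A}(\theta^{(n)})\ge2c\,a_n .$$

Both parameters have law $\Gamma$, so $\Gamma(R_{N_n}^{\mathsf A}\ge c\,a_n)\ge1/2$ for every $n$. Let $S$ be the set of $\theta\in[0,1]^d$ at which $R_{N_n}^{\mathsf A}\ge c\,a_n$ for infinitely many $n$. Then $\Gamma(S)\ge1/2$.

*Conclusion.* For the last scale sequence, $a_n\sqrt{N_n}/b_{N_n}\ge2^n/n^2\to\infty$. This proves the first claim.

For $l_n=2^{-n/\beta}$, we have $a_n=l_n^{1+\beta}n^{-2}$. If $\beta<\alpha$, then $a_nN_n^{(1+\alpha)/2}\to\infty$, so the rate $N^{-(1+\alpha)/2}$ fails at every point of $S$. An interval shorter than $(1-2\varrho)l_n$ meets at most one level-$n$ cylinder of the Cantor set, and each cylinder has mass $2^{-n}=l_n^\beta$. Hence $\Gamma(B(\theta,r))\le Cr^{d-1+\beta}$, and (F2) gives $\dim S\ge d-1+\beta$. Letting $\beta\uparrow\alpha$ proves the second claim.

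**Part (b).** Let $\Omega=(-1,2)^d$ and let the action space be $\mathbb R^d$. The states are *alive*, an absorbing state *dead*, and a copy of $\mathbb R^d$. From a state in that copy, the next state has law $\mathcal N(\theta,\mathrm{Id})$. We place $\mu$ on that copy, so $F=\mathrm{Id}$.

The agent starts alive. It receives reward $1$ while alive and $0$ otherwise, so $\mathcal R_{\max}=1/(1-\gamma)$. On taking action $a$ while alive, it dies with probability

$$q(a,\theta)=\frac{1-\gamma}4+\frac{1-e^{-|a-\theta|^2}}4\le\frac12 .$$

With $t=|a-\theta|^2$ and $v$ a unit vector,

$$(\partial_vq)^2\le\tfrac14te^{-2t}\le q,\qquad|\partial_v^2q|\le\tfrac12 .$$

So in the alive state, $\mathbb E[(\partial_v\ell_\theta)^2]=(\partial_vq)^2/(q(1-q))\le2$ and $\mathbb E|\partial_v^2\ell_\theta|\le2|\partial_v^2q|+2\le3$. In the other states both quantities are at most $1$, so we may take $\kappa=3$. The remaining assumptions hold because $q$ is bounded away from $0$ and $1$ and has bounded derivatives.

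Every policy has return

$$J^\pi(\theta)=\mathbb E\Big[\sum_{n\ge0}\gamma^n\prod_{j<n}\big(1-q(a_j,\theta)\big)\Big].$$

Here $(a_j)$ are the actions it takes along the history in which it stays alive, and their law does not depend on $\theta$. Always playing $a=\theta$ is optimal. So $V$ is the constant

$$V=\frac1{(1-\gamma)(1+\gamma/4)}\ge\frac4{5(1-\gamma)}.$$

Along any sequence of policies whose regret at $\theta$ tends to zero, each $a_j$ tends to $\theta$ in probability. The Hessian of the $n$th summand is continuous in the actions and bounded by $Cn^2\gamma^n$. By dominated convergence, $\nabla^2J^\pi(\theta)$ tends to the Hessian of $1/(1-\gamma+\gamma q(a,\cdot))$ at $a=\theta$, which is $-\frac12\gamma V^2\,\mathrm{Id}$. Hence $\mathcal K(\theta)=\{\frac12\gamma V^2\,\mathrm{Id}\}$, and

$$\Lambda(\theta)=\frac{\gamma V^2d}4\ge\frac{4\gamma d}{25(1-\gamma)^2}\ge\frac\gamma7\cdot\frac{d\,\mathcal R_{\max}}{1-\gamma}.\qquad∎$$
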